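# Exponential Lower Bounds for Branch-and-Cut with Improving Directions in Integer Bilevel Linear Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

For fixed $k$, the $k$-opt relaxation of a 0–1 bilevel linear problem involves polynomially many improving directions and has a compact mixed integer formulation. Battista and Ralphs propose to obtain its bound in the original variables, by generating cuts from those directions. We show that this can require exponentially many cuts, even when $k=1$ already gives the optimal value. The lower bound is unconditional. It permits branching on arbitrary linear inequalities, all cuts based on integrality at no charge, and any cut justified by one improving direction or improving solution.

We also treat cuts justified by $r$ directions or solutions at once. On our instances, $t$ directions suffice and the follower has $m=t^{O_\varepsilon(1)}$ constraints. The least number of cuts lies between $\frac15m^{(1/4-\varepsilon)(t-r)}$ and $2m^{t-r}$.

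For $r=1$, a bound of $2^{\Omega(\sqrt n)}$ holds for interdiction problems with $n$ variables and at most three nonzeros per follower constraint. With two nonzeros, one cut per direction is enough. Finally, with branching on variables and intersection cuts from simplicial cones containing the current relaxation, $2^{n-O(\log^2 n)}$ cuts can be necessary for $n$ binary leader variables and two follower variables.

## 1 Introduction

In a bilevel optimization problem, a *leader* fixes some of the variables, and a *follower* sets the others by solving an optimization problem that depends on the leader's choice. When all functions are linear and some variables are integer, the result is a *mixed integer bilevel linear optimization problem* (MIBLP). Solvers drop the requirement that the follower respond optimally, which leaves a mixed integer linear optimization problem (MILP). They then restore the requirement as needed.

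A response is shown to be suboptimal by an *improving direction*, a step that keeps it feasible and improves its value. Such directions can be used in two ways. Shi et al. (2023) impose all directions of length at most $k$ together. For binary followers and fixed $k$, this *$k$-opt relaxation* is an MILP of polynomial size with auxiliary variables. Alternatively, one can keep the original variables and use one direction at a time, for branching (Wang and Xu, 2017), for intersection cuts (Fischetti et al., 2017, 2018), or for disjunctive cuts (Tanınmış et al., 2026).

Battista and Ralphs (2025) link the two approaches. They relate the $k$-opt relaxation to intersection cuts from directions of length at most $k$, and conclude that branch-and-cut with these cuts can reproduce its bound. They do not estimate the number of cuts. Since there are only polynomially many short directions, it is natural to ask whether polynomially many well-chosen cuts suffice.

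Two familiar sources of hardness must be set aside to make this question meaningful. First, lower bounds for MILP search trees (Dey et al., 2023; Gläser and Pfetsch, 2024) carry over to MIBLPs, but they say nothing about the follower's optimality. We therefore make all reasoning about integrality free. Second, an MIBLP may need exponentially many different directions. We therefore use instances for which the unit directions suffice. The answer is negative even under both concessions.

### 1.1 Definitions and Notation

We consider pure integer problems with integer data and no follower variables in the leader's constraints. Let

$$\mathcal P_2(x)=\{y\in\mathbb R^{n_2}_+ \mid A^2x+G^2y\ge b^2\},$$

$$\mathcal P=\{(x,y)\mid x\in\mathbb R^{n_1}_+,\ A^1x\ge b^1,\ y\in\mathcal P_2(x)\}.$$

We assume that $\mathcal P$ is bounded and write $\mathcal S$ for its set of integer points. The number of inequalities defining $\mathcal P_2(x)$, including nonnegativity, is $m\ge2$.

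The *bilevel feasible region* $\mathcal F$ consists of those $(x,y)\in\mathcal S$ for which $y$ minimizes $d^2y$ over $\mathcal P_2(x)\cap\mathbb Z^{n_2}$. The problem is to compute

$$\mathrm{OPT}=\min\{cx+d^1y\mid (x,y)\in\mathcal F\}.$$

To prove optimality, an algorithm has to eliminate the set

$$\mathcal B=\{(x,y)\in\mathcal S\mid cx+d^1y<\mathrm{OPT}\}.$$

We write $[p]=\{1,\dots,p\}$ and denote unit vectors by $e_j$. The uniform probability measure on a finite set is denoted by $\mu$.

### 1.2 Improving Directions and Valid Inequalities

An *improving direction* is a vector $w\in\mathbb Z^{n_2}$ with $d^2w<0$. Such a direction, or a solution $y^*\in\mathbb Z^{n_2}_+$, shows that the following points are not bilevel feasible:

$$E_{\rm ID}(w)=\{(x,y)\in\mathcal S\mid y+w\in\mathcal P_2(x)\},$$

$$E_{\rm IS}(y^*)=\{(x,y)\in\mathcal S\mid y^*\in\mathcal P_2(x),\ d^2y^*<d^2y\}.$$

We call these *exclusion sets*. The feasible region $\mathcal F(k)$ of the $k$-opt relaxation is what remains of $\mathcal S$ after removing every $E_{\rm ID}(w)$ with $\|w\|_1\le k$ (Battista and Ralphs, 2025, Proposition 2).

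Improving direction and improving solution intersection cuts (IDICs and ISICs) are generated from the polyhedra

$$\mathcal C_{\rm ID}(w)=\{(x,y)\mid A^2x+G^2(y+w)\ge b^2-\mathbf 1,\ y+w\ge-\mathbf 1\},$$

$$\mathcal C_{\rm IS}(y^*)=\{(x,y)\mid A^2x+G^2y^*\ge b^2-\mathbf 1,\ d^2y\ge d^2y^*\}.$$

A point of $\mathcal S$ satisfies all inequalities of such a polyhedron strictly if and only if it lies in the corresponding exclusion set. The *rank 1 IDIC closure* is

$$\mathcal P^1_{\rm ID}=\bigcap_w\operatorname{conv}\big(\mathcal P\setminus\operatorname{int}\mathcal C_{\rm ID}(w)\big),$$

where $w$ ranges over the improving directions.

### 1.3 Contribution

Our main result, Theorem 1, separates the $k$-opt formulation from branch-and-cut in the original variables. We construct 0–1 instances with $\mathcal F(1)=\mathcal F$ on which the LP relaxation of a compact formulation already gives the optimal value. Nevertheless, a method that branches on linear inequalities and derives each optimality cut from one exclusion set needs $2^{\Omega(n_1)}$ such cuts. This holds for every choice of directions, of any length, and for the strongest cuts that they justify.

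If each cut may use $r$ exclusion sets, our lower bound matches a general upper bound up to a constant factor in the exponent. On these instances, polynomial size is possible only when $r$ is within an additive constant of the number of directions needed to solve the whole problem. Theorem 2 extends the case $r=1$ to interdiction problems whose follower constraints are as sparse as any such example can have. To our knowledge, no superpolynomial bound was known when MILP reasoning is free and polynomially many directions suffice.

Theorem 3 identifies a second loss, between the closure and the intersection cuts actually generated. With branching on variables, these cuts can be almost as weak as enumeration on an instance settled by two inequalities of the rank 1 closure.

Several of our tools come from complexity theory.

- Leaving NP reasoning uncharged is standard for quantified Boolean formulas (Beyersdorff et al., 2020). Cutting plane proofs of those formulas have been analyzed through decision lists (Beyersdorff et al., 2018).
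- Proposition 3 is a tree version of the rectangle argument of Gröger and Turán (1991) and Turán and Vatan (1997), in the form given by Chattopadhyay et al. (2019, Lemmas 16 and 17).
- Our followers search for an empty pigeonhole, a problem studied by Kleinberg et al. (2021).
- Proposition 5 is due to Bhargava et al. (2018).

### 1.4 Outline

Section 2 defines the model and gives upper bounds and the basic lower bound tool. Section 3 proves the main result and its interdiction version. Section 4 treats intersection cuts, and Section 5 concludes.

## 2 Branch-and-Cut Certificates

### 2.1 General Framework

We describe a run of branch-and-cut by recording only which points of $\mathcal B$ survive at each step.

**Definition 1.** A *certificate of order $r$* is a finite rooted tree whose nodes $\nu$ carry sets $T_\nu\subseteq\mathcal B$. The root carries $\mathcal B$ and every leaf carries $\emptyset$. Every other node has an open or closed halfspace $H$ and is of one of two types.

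- A *branching node* has two children, carrying $T_\nu\cap H$ and $T_\nu\setminus H$.
- A *cut node* has one child, carrying $T_\nu\setminus H$. The *removed set* $T_\nu\cap H$ must lie in a union of at most $r$ exclusion sets.

The *size* of the certificate is its number of cut nodes.

To connect this with algorithms, call an integer point of a node's relaxation a *candidate* if its value is better than the incumbent's.

**Proposition 1.** *Suppose that a terminating run of branch-and-cut in the variables $(x,y)$ uses only the following steps:*

1. *branching on a disjunction of linear inequalities that retains every candidate;*
2. *adding an inequality satisfied by every candidate;*
3. *adding an inequality for which the violating candidates lie in a union of at most $r$ exclusion sets;*
4. *pruning a node with no candidates.*

*Then there is a certificate of order $r$ whose size is at most the number of steps of type 3.*

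*Proof.* Give each node the points of $\mathcal B$ in its relaxation. These are candidates, since the incumbent value is at least $\mathrm{OPT}$. Steps of type 2 leave this set unchanged, and it is empty at a pruned node.

A subtree remains valid when its initial set shrinks. We may therefore replace a disjunction with several terms by successive two-way branchings. For the same reason, a cut shared through a pool can be placed once, in chronological order, at the node for whose relaxation it was derived. ∎

Type 2 includes every MILP cut, and even passage to the integer hull. Type 3 with $r=1$ includes IDICs and ISICs from any cone containing the current relaxation. It also includes disjunctive cuts from one direction or solution, and cuts that remove a single bilevel infeasible integer point. In particular, the IDIC-based algorithm of Battista and Ralphs (2025) is covered, however it selects its directions.

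The cones in their Theorem 6 are different. They are built from a description of $\mathcal F(k)$, and so draw on all short directions at once.

### 2.2 Upper Bounds

The first bound below counts the steps in the branching scheme of Wang and Xu (2017). The second shows what structure a hard 0–1 instance must have.

**Proposition 2.** *Suppose that $\mathcal B\subseteq E_{\rm ID}(w^1)\cup\dots\cup E_{\rm ID}(w^t)$.*

1. *For each $r\in[t]$, there is a certificate of order $r$ and size at most $2m^{t-r}$.*
2. *Suppose also that all variables are binary, the follower's constraints include $y\le\mathbf 1$, and at most $\rho$ rows of $(A^2,G^2)$ have more than two nonzeros. Then there is a certificate of order 1 and size at most $t(t+1)^\rho$.*

*Proof.* (1) Branch successively on the $m$ inequalities expressing $y+w^1\in\mathcal P_2(x)$. One cut empties the node where all of them hold. Each of the other $m$ nodes is covered by the remaining directions. Recurse until $r$ directions remain, at which point one cut suffices. The size is at most $\sum_{i=0}^{t-r}m^i\le2m^{t-r}$.

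(2) Fix $w=w^i$ with $E_{\rm ID}(w)\ne\emptyset$. The conditions $0\le y+w\le\mathbf 1$ fix each $y_j$ with $w_j\neq0$. A row with at most two nonzeros that contains no such variable imposes nothing beyond membership in $\mathcal S$. If it contains one, it restricts at most one further variable. These conditions thus describe a face of the unit cube. The binary points of this face are exactly the binary points of some halfspace $H_i$.

Each of the other rows is compared with at most $t$ thresholds. Branching on these thresholds gives at most $(t+1)^\rho$ nodes. At each resulting node $\nu$, the set $T_\nu\cap E_{\rm ID}(w^i)$ is either empty or equal to $T_\nu\cap H_i$. Hence $t$ cuts empty the node. ∎

**Example 1.** Let the leader place $t-1$ pigeons in $t$ holes, using binary variables $x_{ij}$ with $\sum_jx_{ij}=1$. The follower maximizes $\sum_j y_j$ subject to $x_{ij}+y_j\le1$, and the leader minimizes the same sum. Some hole is empty, so $\mathrm{OPT}=1$. Direction $e_j$ justifies the cut $y_j+\sum_ix_{ij}\ge1$, and these $t$ cuts prove optimality.

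Our hard instances differ from Example 1 only in how the hole of a pigeon is encoded.

### 2.3 Rectangles

A *rectangle* in a product $\mathcal U\times\mathcal V$ is a subset of the form $L\times R$. We show that a small certificate must remove a large rectangle with a single cut. The proof does not use the condition on exclusion sets, so it applies to other families of cuts too.

**Proposition 3.** *Let $\mathcal U,\mathcal V$ be finite nonempty sets, and suppose that $z(u,v)=z'(u)+z''(v)\in\mathcal B$ for all $(u,v)\in\mathcal U\times\mathcal V$. In any certificate of size $s$, some cut node removes all of $z(L\times R)$ for a rectangle with $\mu(L),\mu(R)\ge1/s$.*

*Proof.* Let $s_\nu$ count the cut nodes in the subtree rooted at $\nu$. If $s_\nu=0$, then $T_\nu=\emptyset$. We walk down from the root and maintain a nonempty rectangle with

$$z(L\times R)\subseteq T_\nu,\qquad \mu(L),\mu(R)\ge s_\nu/s.$$

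At the root, we take $\mathcal U\times\mathcal V$.

Let $H$ be the halfspace at $\nu$. Write $s_\nu=s'+s''$, where $s''$ is the count of the child carrying $T_\nu\setminus H$. Thus $s'$ is the count of the other child at a branching node, and $s'=1$ at a cut node.

We claim that some nonempty subrectangle is mapped into $H$ and has both sides of measure at least $s'/s$, or is mapped outside $H$ and has both sides of measure at least $s''/s$. If $s'=0$ or $s''=0$, the current rectangle will do.

Otherwise, write the linear form defining $H$, evaluated at $z(u,v)$, as $f(u)+g(v)$, with small values lying in $H$. Let $a$ be the least value with $\mu\{u\in L\mid f(u)\le a\}\ge s'/s$. By minimality,

$$\mu\{u\in L\mid f(u)\ge a\}>\mu(L)-s'/s\ge s''/s.$$

Define $b$ likewise from $g$ and $R$. If $a+b$ satisfies the inequality of $H$, take the subrectangle $\{f\le a\}\times\{g\le b\}$. If not, take $\{f\ge a\}\times\{g\ge b\}$. This proves the claim.

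We stop if the subrectangle is mapped into $H$ at a cut node, and otherwise move to the corresponding child. The walk cannot reach a leaf, so it stops. ∎

## 3 Lower Bounds for Cuts from Improving Directions

### 3.1 The Main Construction

Fix an integer $h\ge5$, and let $t=2^\ell\ge4$ and $p=t-1$. The holes are the elements of the field $\mathbb F_t$. For each pigeon $i\in[p]$, the leader chooses $u_i,v_i\in U=\mathbb F_t^h$, and the pigeon goes to the hole $\langle u_i,v_i\rangle$ given by the dot product.

We encode $(u_i,v_i)$ by a block $x^i\in\{0,1\}^{2h\ell}$, whose first half encodes $u_i$ and whose second half encodes $v_i$. For $a,b\in U$, let $\delta_{iab}(x)$ be the Hamming distance from $x^i$ to the code of $(a,b)$. This is an affine function of $x$. The follower solves

$$\max\Big\{\sum_{j\in\mathbb F_t}y_j\ \Big|\ y_{\langle a,b\rangle}\le\delta_{iab}(x)\ \ (i\in[p],\ a,b\in U),\ \ y\le\mathbf 1,\ y\in\mathbb Z_+^t\Big\}.\tag{H}$$

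The leader minimizes $\sum_jy_j$ over all binary $x$. Thus

$$n_1=2h\ell(t-1),\qquad n_2=t,\qquad m=(t-1)t^{2h}+2t\le t^{2h+1},$$

and all matrix and objective coefficients belong to $\{0,\pm1\}$.

A cut that uses $r$ exclusion sets can only remove leader decisions that leave one of $r$ specified holes empty. We now show that such a set of decisions contains no large rectangle, even when $r$ is close to $t$. We say that $(u,v)\in U^q\times U^q$ *fills* $J\subseteq\mathbb F_t$ if $J\subseteq\{\langle u_i,v_i\rangle\mid i\in[q]\}$.

**Proposition 4.** *Let $\theta=t^{4-h}$ and $\kappa=1+3/t$. If $L,R\subseteq U^q$ and no pair in $L\times R$ fills $J$, then*

$$\mu(L)\mu(R)\le\kappa^q\,\theta^{\,q-|J|+1}.$$

*Proof.* We first recall the usual character estimate for dot products. Let $\chi$ be a nontrivial additive character of $\mathbb F_t$, so that

$$t\cdot\mathbf 1[\langle a,b\rangle=j]=\sum_{\gamma\in\mathbb F_t}\chi\big(\gamma(\langle a,b\rangle-j)\big).$$

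For $\gamma\ne0$, the $\pm1$ matrix $(\chi(\gamma\langle a,b\rangle))_{a,b}$ has orthogonal rows and hence spectral norm $t^{h/2}$. Put $\lambda=t^{1-h/2}$. For $\alpha,\beta:U\to\mathbb R$ and independent uniform $a,b\in U$, it follows that

$$\Big|\,t\,\mathbb E\big[\alpha(a)\beta(b)\mathbf 1[\langle a,b\rangle=j]\big]-\mathbb E\alpha\,\mathbb E\beta\,\Big|\le\lambda\sqrt{\mathbb E[\alpha(a)^2\beta(b)^2]}.\tag{1}$$

Note that $\lambda=\sqrt\theta/t\le1/t$. Taking $\alpha=\beta=1$ gives $t\Pr[\langle a,b\rangle=j]\le1+1/t$.

We now use induction on $q$. If $J=\emptyset$, the rectangle is empty. If $|J|>q$, the claimed bound is at least 1. These two cases include $q=0$, so assume $1\le|J|\le q$ and fix $j\in J$.

Let $M$ be the claimed bound and let $\pi=\mu(L)\mu(R)$. Define $L_a=\{u\in U^{q-1}\mid(a,u)\in L\}$ and $\alpha(a)=\mu(L_a)$. Define $R_b$ and $\beta(b)$ similarly, so that $\pi=\mathbb E\alpha\,\mathbb E\beta$.

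No pair in $L_a\times R_b$ fills $J$. When $\langle a,b\rangle=j$, no such pair even fills $J\setminus\{j\}$. The induction hypothesis therefore gives

$$\alpha(a)\beta(b)\le M/\theta\ \text{ for all }a,b,\qquad \alpha(a)\beta(b)\le M/\kappa\ \text{ if }\langle a,b\rangle=j.$$

The first inequality implies $\mathbb E[\alpha(a)^2\beta(b)^2]\le\pi M/\theta$. Substituting into (1), we obtain

$$\pi\le\Big(1+\frac1t\Big)\frac M\kappa+\lambda\sqrt{\frac{\pi M}{\theta}}=\frac{t+1}{t+3}\,M+\frac{\sqrt{\pi M}}t.$$

Since $t\ge4$, we have $\frac{t+1}{t+3}+\frac1t\le1$. If $\pi>M$, the right-hand side would thus be smaller than $\pi$. Hence $\pi\le M$. ∎

We can now state the main result. Its first part says that the instance is easy in terms of level, rank and formulation size. Its second part says that it is hard for branch-and-cut.

**Theorem 1.** *The following hold for the instance with follower* (H).

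1. *We have $\mathcal F(1)=\mathcal F=\mathcal P^1_{\rm ID}\cap\mathcal S$. Moreover, $\mathcal F(1)$ has an MILP formulation of size $t^{O(h)}$ whose LP relaxation has value $\mathrm{OPT}=1$.*
2. *For each $r\in[t]$, every certificate of order $r$ has size at least*
$$\tfrac15\,t^{(h-4)(t-r)/2}.$$

*Proof.* (1) The follower's feasible solutions are the binary vectors supported on empty holes. The only one that no $e_j$ improves is the indicator vector of all empty holes, so $\mathcal F(1)=\mathcal F$. The pigeons can occupy $t-1$ holes and no more. Hence $\mathrm{OPT}=1$ and

$$\mathcal B=\{0,1\}^{n_1}\times\{0\}.$$

Each point of $\mathcal S\setminus\mathcal F$ lies in $\operatorname{int}\mathcal C_{\rm ID}(e_j)$ for some $j$. As a vertex of the unit cube, it is not a convex combination of other points of $\mathcal P$. It therefore lies outside $\mathcal P^1_{\rm ID}$, while $\mathcal F\subseteq\mathcal P^1_{\rm ID}$.

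For the formulation, add to the description of $\mathcal S$ continuous variables $\xi_{iab}\ge0$ and, for all $i$ and $j$, the constraints

$$\sum_{a,b}\xi_{iab}=1,\qquad x^i=\sum_{a,b}\xi_{iab}\operatorname{code}(a,b),\qquad y_j+\sum_{i}\sum_{\langle a,b\rangle=j}\xi_{iab}\ge1.$$

For binary $x$, the first two force $\xi_{iu_iv_i}=1$. The third then says that $y_j=1$ for every empty hole $j$, so the formulation describes $\mathcal F(1)$. In its LP relaxation, summing the third constraint over $j$ gives $\sum_jy_j\ge t-p=1$.

(2) Consider a certificate of size $s$. Identify $\mathcal B$ with $U^p\times U^p$. Since $u$ and $v$ occupy disjoint coordinates, Proposition 3 gives a rectangle with $\mu(L)\mu(R)\ge s^{-2}$ that is covered by at most $r$ exclusion sets.

If $E_{\rm ID}(w)$ meets $\mathcal B$, then $w$ is a nonzero binary vector. Any hole in its support is empty at every point of $E_{\rm ID}(w)\cap\mathcal B$. The same is true of $y^*$ and $E_{\rm IS}(y^*)$. Choose one such hole for each exclusion set that meets the rectangle, and enlarge the resulting set to a set $J$ of $r$ holes.

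No pair in $L\times R$ fills $J$. By Proposition 4,

$$s^{-2}\le(1+3/t)^{t-1}\theta^{\,t-r}\le e^3\,t^{-(h-4)(t-r)}.$$

The claim follows because $e^{3/2}<5$. ∎

**Corollary 1.** *Fix $0<\varepsilon<1/4$ and a sufficiently large $h=h(\varepsilon)$. The least size $s_r$ of a certificate of order $r\in[t]$ for this instance satisfies*

$$\tfrac15\,m^{(1/4-\varepsilon)(t-r)}\le s_r\le2m^{t-r},\qquad s_1\ge\tfrac15\,2^{(1/4-\varepsilon)n_1}.$$

*In particular, $s_r$ is polynomial in the size of the instance if and only if $t-r=O(1)$.*

*Proof.* The $t$ unit directions cover $\mathcal B$, so Proposition 2 gives the upper bound. For the lower bounds, use $m\le t^{2h+1}$ and $2^{n_1}=t^{2h(t-1)}$ in Theorem 1. Both $\frac{h-4}{4h+2}$ and $\frac{h-4}{4h}$ tend to $1/4$. For fixed $h$, the instance has size $t^{\Theta(1)}$. ∎

Knowing all the useful directions in advance therefore does not help. Even cuts that each combine $99\%$ of them are needed in number $2^{\Omega(n_1)}$.

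### 3.2 Interdiction Problems

The rows of (H) have logarithmically many nonzeros, of both signs. A simpler encoding gives a packing interdiction problem with unit profits.

Let $t\ge16$ be any integer and let $p=t-1$. We build a hypergraph with $2t^2-t$ vertices. It has $t$ *protected* vertices $o_j$, for $j\in\mathbb Z_t$. For each $i\in[p]$, it also has two *groups*, $\{f_{ia}\mid a\in\mathbb Z_t\}$ and $\{g_{ib}\mid b\in\mathbb Z_t\}$. Its edges are all pairs within a group and all triples $\{f_{ia},g_{ib},o_{a+b}\}$.

The leader interdicts at most $t-1$ vertices of each group and no protected vertex. The follower selects a largest independent set of uninterdicted vertices, and the leader minimizes its size. The follower's constraints are $y\le\mathbf 1$, $x+y\le\mathbf 1$, and $\sum_{e\in D}y_e\le|D|-1$ for each edge $D$.

For such problems, solvers also use the *interdiction cuts* (see Fischetti et al., 2019)

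$$\sum_ey_e\ge\sum_{e\in I}(1-x_e),\qquad I\text{ independent}.\tag{2}$$

One such cut combines the solutions given by all subsets of $I$. The next bound allows these cuts as well.

**Theorem 2.** *For this instance, the 1-opt relaxation has value $\mathrm{OPT}=2t-1$. Every certificate of order 1 has size at least $2^{t-1}$, even if cut nodes may also apply inequalities* (2).

*Proof.* A 1-optimal response is a maximal independent set of uninterdicted vertices. For each $i$, it contains a vertex from at least one of the two groups, since otherwise one could be added. Suppose it contains vertices from both groups for exactly $q$ indices. Then at most $q$ protected vertices are blocked, and the others are selected. Its size is at least $p+q+(t-q)=2t-1$.

Conversely, let the leader leave only $f_{ii}$ and $g_{i0}$ in the groups of index $i$. The $2p+t$ remaining vertices contain $p$ disjoint triples, so the follower obtains at most $p+t=2t-1$. This proves the first statement.

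For $u,v\in\mathbb Z_t^p$, let $z(u,v)$ be the point at which the only uninterdicted group vertices are the $f_{iu_i}$ and $g_{iv_i}$, and the follower selects exactly these. Its value is $2p<\mathrm{OPT}$. By Proposition 3, it suffices to show that every rectangle $L\times R$ removed by one cut has measure at most $4^{-p}$.

Suppose first that the cut uses a direction $w$. All available group vertices are already selected, so $w$ adds some protected vertex $o_j$. Let $L_i,R_i\subseteq\mathbb Z_t$ be the $i$th projections of $L$ and $R$.

- If $w$ drops a vertex from a group of index $i$, that vertex is selected throughout the rectangle. Then $L_i$ or $R_i$ is a singleton.
- Otherwise, $u_i+v_i\ne j$ throughout the rectangle. Then $L_i$ and $j-R_i$ are disjoint, as in the block equality argument of Impagliazzo and Williams (2010).

In both cases $|L_i||R_i|\le t^2/4$, and so $\mu(L)\mu(R)\le4^{-p}$.

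Suppose next that the cut uses a solution with support $I$, or is inequality (2) for $I$. It removes $z(u,v)$ only if the independent set $I$ has at least $2p+1$ uninterdicted vertices. At most $t$ of them are protected. Hence, in at least $p$ groups, the uninterdicted vertex is the unique vertex of $I$ in that group. For uniform $(u,v)$, this has probability at most

$$\binom{2p}{p}t^{-p}\le(4/t)^p\le4^{-p}.\qquad∎$$

Every follower constraint here has at most three nonzeros. By Proposition 2(2), three cannot be lowered to two, and the number of rows with more than two nonzeros must be unbounded. In particular, this obstruction does not arise for knapsack interdiction, which has one such row.

## 4 Lower Bounds for Intersection Cuts

So far, a cut could remove any part of an exclusion set that a halfspace can isolate. An intersection cut is more limited, because it replaces the relaxation by a cone with few generators. Individual disjunctive cuts need not be intersection cuts (see Balas and Serra, 2018). We show that the difference can be almost as large as the number of leader decisions.

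We allow redundant inequalities to be deleted before the cut is generated, an enlargement introduced by Fischetti et al. (2017). Redundancy is tested exactly on the surviving points.

**Definition 2.** A cut node with set $T$ and open halfspace $H$ is an *$N$-generator intersection cut* if there are polyhedra $\mathcal C$ and $K$ with the following properties.

- $\mathcal C$ is obtained from some $\mathcal C_{\rm ID}(w)$ or $\mathcal C_{\rm IS}(y^*)$ by deleting any number of inequalities that are strict throughout $T$.
- $K$ contains $T$ and is generated by at most $N$ points and rays.
- All inequalities of $\mathcal C$ are strict on $K\cap H$.

An IDIC or ISIC from a simplicial cone containing the current relaxation has $N=n_1+n_2+1$. The region it removes has few vertices, which limits the number of integer points in it. We include the short proof of this fact.

**Proposition 5** (Bhargava et al., 2018). *The convex hull of $M$ points of $[-4,4]^k$ contains at most $M^{\lceil128\ln(4k)\rceil}$ integer points.*

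*Proof.* An integer point of the hull is the mean of a distribution on the $M$ points. Average $\tau=\lceil128\ln(4k)\rceil$ independent samples. By Hoeffding's inequality, some coordinate errs by at least $1/2$ with probability at most $2ke^{-\tau/128}<1$. The integer point is thus obtained by rounding one of at most $M^\tau$ averages. ∎

Let $n=2q+1\ge5$. For $x\in\mathbb R^n$, write $|x|=\sum_ix_i$ and $\bar x=\mathbf 1-x$. The leader chooses $x\in\{0,1\}^n$ and minimizes $y_1+y_2$. The follower maximizes $y_1+y_2$ over $y\in\mathbb Z_+^2$, subject to $y\le\mathbf 1$ and

$$|x|+\eta(x_i+x_{i+1})\ge(q+\eta)y_1,\qquad|\bar x|+\eta(\bar x_i+\bar x_{i+1})\ge(q+\eta)y_2$$

for all $i\in[n-3]$ and $\eta\in\{-1,1\}$.

**Theorem 3.** *The following hold for this instance.*

1. *We have $\mathcal F(1)=\mathcal F$, and two inequalities valid for $\mathcal P^1_{\rm ID}$ remove all of $\mathcal B$.*
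2. *Every certificate that branches on single variables and uses only $N$-generator intersection cuts, with $N\ge2$, has size at least $2^{\,n-O(\log n\log N)}$. For simplicial cones, the bound is $2^{\,n-O(\log^2n)}$.*

*Proof.* Put $\sigma_i(x)=x_i+x_{i+1}-1$ for $i\in[n-3]$.

(1) The follower's two variables do not interact, so $\mathcal F(1)=\mathcal F$. The value $y_1=0$ is always feasible. The value $y_1=1$ is feasible if $|x|\ge q+1$ and infeasible if $|x|\le q-1$. The same holds for $y_2$ and $\bar x$. Hence $\mathrm{OPT}=1$ and $\mathcal B=\{0,1\}^n\times\{0\}$.

The inequalities of $\mathcal C_{\rm ID}(e_1)$ that can fail to be strict on $\mathcal P$ are $y_1\le1$ and

$$|x|-q+\eta\,\sigma_i(x)-(q+\eta)y_1\ge-1.\tag{3}$$

If any of them is not strict at a point of $\mathcal P$, then $|x|-q\le(q+1)y_1$. This inequality is therefore valid for $\mathcal P^1_{\rm ID}$, and by symmetry so is $|\bar x|-q\le(q+1)y_2$. Their sum is $1\le(q+1)(y_1+y_2)$, which excludes $\mathcal B$.

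(2) We identify $\mathcal B$ with $\{0,1\}^n$ and follow the two layers

$$\Lambda^-=\{x\mid|x|=q-2\},\qquad\Lambda^+=\{x\mid|x|=q+3\}.$$

The map $x\mapsto\bar x$ exchanges them. Call a node *mixed* if its set meets both layers. We first show that a cut at a mixed node removes few layer points.

Suppose such a cut removes a point of $\Lambda^+$. Its direction or solution must be $e_1$, the only nonzero feasible response at that point. On $y=0$, both $\mathcal C_{\rm ID}(e_1)$ and $\mathcal C_{\rm IS}(e_1)$ impose (3). None of these inequalities is strict at a point of $\Lambda^-$, so none has been deleted.

Let $\overline H$ be the closure of $H$. Since $K$ is convex and meets $H$, we have $K\cap\overline H\subseteq\mathcal C$. By (3), the polyhedron

$$Q=\{(x,y)\in K\cap\overline H\mid y=0,\ |x|=q+3\}$$

satisfies $\sigma(Q)\subseteq[-4,4]^{n-3}$.

Write the points of $K$ in terms of its generators, and add a slack variable for $\overline H$. Then $Q$ is the linear image of a polyhedron with at most $N+1$ nonnegative variables and five equations. That polyhedron has at most $(N+2)^5$ vertices. Since $\sigma(Q)$ is bounded, it is the convex hull of their images.

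A binary $x$ is determined by $\sigma(x)$ together with $x_1,x_{n-1},x_n$. By Proposition 5, and by symmetry for $\Lambda^-$, a cut at a mixed node removes at most

$$\Gamma=16\,(N+2)^{5\lceil128\ln(4n)\rceil}$$

layer points.

Now let $s$ be the size of the certificate. The root is mixed. Call a node *terminal* if it is not mixed but its parent is. The branching decisions above a terminal node $\nu$ define a possibly empty subcube $Z_\nu$, and these subcubes partition $\{0,1\}^n$.

Let $\omega_\nu$ count the layer points in $Z_\nu\setminus T_\nu$. They were all removed at mixed nodes, so $\sum_\nu\omega_\nu\le s\Gamma$. At most $s$ terminal nodes have $T_\nu\ne\emptyset$, since each of these needs a cut in its own subtree.

A subcube with $f$ free coordinates meets the two layers in $\binom fj$ and $\binom f{j+5}$ points, for some integer $j$. Each of these numbers is at most $n^5$ times the maximum of 1 and the other. At a terminal node, one layer has no survivors and thus has at most $\omega_\nu$ points in $Z_\nu$. Consequently $Z_\nu$ contains at most $(n^5+1)(\omega_\nu+1)$ layer points, and exactly $\omega_\nu$ if $T_\nu=\emptyset$.

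Summing over the terminal nodes gives

$$2\binom n{q-2}\le(n^5+1)(\Gamma+1)\,s.$$

The left-hand side is $2^n/n^{O(1)}$, and $\log\Gamma=O(\log n\log N)$. ∎

Branching on all leader variables and cutting off each point separately takes $2^n$ cuts. For simplicial cones, Theorem 3 is therefore tight up to a quasipolynomial factor.

## 5 Conclusions

The correspondence between the $k$-opt hierarchy and cuts from short improving directions cannot be strengthened to a polynomial bound on the number of cuts. This is already so for $k=1$ and binary variables, with free MILP reasoning and branching on arbitrary linear inequalities. There are two separate exponential losses. One comes from using the directions a few at a time in the original variables. Under branching on variables, another comes from replacing the relaxation by a simplicial cone.

These are worst-case results, and they are consistent with the good performance reported on benchmarks. They show that better rules for choosing directions cannot remove either loss. On our instances, auxiliary variables remove the first and disjunctive cuts remove the second.

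Two quantitative questions remain. The constant in the exponent of Corollary 1 lies between $1/4$ and $1$, and we have not determined it. We also do not know whether followers with three nonzeros per row can force $2^{\Omega(n)}$ cuts when the unit directions suffice.

## References

- E. Balas and T. Serra (2018). When lift-and-project cuts are different. arXiv:1809.05794.
- F. Battista and T. K. Ralphs (2025). Improving directions in mixed integer bilevel linear optimization. arXiv:2511.03566.
- O. Beyersdorff, L. Chew, M. Mahajan and A. Shukla (2018). Understanding cutting planes for QBFs. *Information and Computation* 262.
- O. Beyersdorff, L. Hinde and J. Pich (2020). Reasons for hardness in QBF proof systems. *ACM Transactions on Computation Theory* 12.
- V. Bhargava, S. Saraf and I. Volkovich (2018). Deterministic factorization of sparse polynomials with bounded individual degree. arXiv:1808.06655.
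- A. Chattopadhyay, M. Mahajan, N. Mande and N. Saurabh (2019). Lower bounds for linear decision lists. arXiv:1901.05911.
- S. S. Dey, Y. Dubey and M. Molinaro (2023). Lower bounds on the size of general branch-and-bound trees. *Mathematical Programming* 198.
- M. Fischetti, I. Ljubić, M. Monaci and M. Sinnl (2017). A new general-purpose algorithm for mixed-integer bilevel linear programs. *Operations Research* 65.
- M. Fischetti, I. Ljubić, M. Monaci and M. Sinnl (2018). On the use of intersection cuts for bilevel optimization. *Mathematical Programming* 172.
- M. Fischetti, I. Ljubić, M. Monaci and M. Sinnl (2019). Interdiction games and monotonicity, with application to knapsack problems. *INFORMS Journal on Computing* 31.
- M. Gläser and M. E. Pfetsch (2024). Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. *Proceedings of SODA*.
- H. D. Gröger and G. Turán (1991). On linear decision trees computing Boolean functions. *Proceedings of ICALP*.
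- R. Impagliazzo and R. Williams (2010). Communication complexity with synchronized clocks. *Proceedings of CCC*.
- R. Kleinberg, O. Korten, D. Mitropolsky and C. Papadimitriou (2021). Total functions in the polynomial hierarchy. *Proceedings of ITCS*.
- X. Shi, O. A. Prokopyev and T. K. Ralphs (2023). Mixed integer bilevel optimization with a $k$-optimal follower: a hierarchy of bounds. *Mathematical Programming Computation* 15.
- K. Tanınmış, E. Gaar, J. Lee, I. Ljubić and M. Sinnl (2026). On solving integer bilevel optimization problems with a non-convex quadratic follower objective function using disjunctive cuts. arXiv:2610.01197.
- G. Turán and F. Vatan (1997). Linear decision lists and partitioning algorithms for the construction of neural networks. In *Foundations of Computational Mathematics*, Springer.
- L. Wang and P. Xu (2017). The watermelon algorithm for the bilevel integer linear programming problem. *SIAM Journal on Optimization* 27.
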